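\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\C{\mathbb C}\def\P{\mathbb P}\def\E{\mathbb E}
\def\A{\mathcal A}\def\D{\mathcal D}\def\U{\mathcal U}\def\K{\mathcal K}
\def\HH{\mathcal H}\def\LL{\mathcal L}\def\NN{\mathbf N}\def\one{\mathbf 1}

\title{Mod-Gaussian convergence and precise large deviations\\ for the density of particles in regular $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the log-density of $n$ particles in a $\beta$-ensemble on the real line. The potential is confining, analytic near the support of its equilibrium measure and off-critical, with any finite number of cuts, and the effective potential is minimal only on the support. We show that the expansion of the partition function holds, up to a factor $1+o(1)$, in a complex neighbourhood of the half-line $\beta>0$ which does not depend on $n$. We deduce the mod-Gaussian convergence conjectured by Dal Borgo, Hovhannisyan and Rouault, exact asymptotics for the tail probabilities in their large deviation principle, the exact Berry--Esseen rate, and a local limit theorem on bounded intervals.
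\end{abstract}

\section{Introduction}

Let $\beta>0$ and let $V$ be a potential on $\R$. The $\beta$-ensemble is the law on $\R^n$ with density
\begin{equation}\label{model}
{\bf P}^V_{n,\beta}(\lambda)=\frac{e^{-b\HH_n(\lambda)}}{Z_n(b)},\qquad
\HH_n(\lambda)=n\sum_{i=1}^nV(\lambda_i)-\sum_{i\ne j}\log|\lambda_i-\lambda_j| ,
\end{equation}
where $b=\beta/2$ and $Z_n(b)=\int_{\R^n}e^{-b\HH_n}d\lambda$. The object of this paper is the random variable
\[\LL_n=\log{\bf P}^V_{n,\beta}(\lambda).\]
Its Laplace transform is a ratio of partition functions:
\begin{equation}\label{laplace}
\E\big[e^{z\LL_n}\big]=\frac{Z_n(b(1+z))}{Z_n(b)^{1+z}} .
\end{equation}
We work with \emph{regular} potentials, as defined in Section~\ref{notation}. They are confining, analytic near the support and off-critical, and their effective potential is minimal only on the support.

Popescu \cite{Pop} obtained limit theorems for the energy of the Hermite ensemble. Bufetov, Mkrtchyan, Shcherbina and Soshnikov \cite{BMSS} proved the asymptotic equipartition property and the central limit theorem for $\LL_n$. Dal Borgo, Hovhannisyan and Rouault \cite{DHR} then established a large deviation principle (LDP) for regular analytic potentials. Using Selberg's formula, they also proved mod-Gaussian convergence in the Hermite, Laguerre and circular cases. They conjectured that it holds for every regular analytic potential \cite[Conjecture 5.5]{DHR}.

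For real $b$ the partition function is well understood. Its expansion is known to order $n$ under weak assumptions \cite{LS}, and for regular potentials up to the constant term \cite{Sh13} and to all orders \cite{BG13,BG24}. The conjecture needs more. It involves \eqref{laplace} at imaginary $z$ of order $n^{-1/3}$, where the transform has size $\exp(-cn^{1/3})$, smaller than all the error terms of these expansions. One has to evaluate an oscillatory integral with a small \emph{relative} error. Complex potentials at real $\beta$ are studied in \cite{GKL}, and analyticity in $\beta$ of the $\mathrm{Sine}_\beta$ pair correlation in \cite{LQVV}. We know of no earlier expansion of $Z_n$ at non-real temperature for a general potential.

We prove such an expansion on a fixed complex neighbourhood of $(0,\infty)$ (Theorem~\ref{main}). For every regular potential and every $\beta>0$, it gives the following.
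\begin{itemize}
\item The conjecture holds, and the estimate extends to $|z|\le c$ in \eqref{laplace} (Theorem~\ref{modG}).
\item The LDP of \cite{DHR} is sharpened to an equivalent of the tail probabilities, at all moderate and large scales (Theorem~\ref{BR}).
\item The Berry--Esseen rate is $n^{-1/2}$ after exact centering, and the local limit theorem holds on bounded intervals (Theorem~\ref{BE}). In the Hermite case, \cite{DHR} gives the rate $n^{-1/6}$ and intervals of length $n^{1/4+\epsilon}$.
\end{itemize}
Critical potentials, hard edges and the unit circle are not treated here.

The proof starts from Shcherbina's change of variables \cite{Sh14}, which turns the model into a perturbation of Hermite ensembles. The new step is to approximate the weight of this perturbation by polynomials in the particles, with an exponentially small error. Hermite moments are polynomials in $1/\beta$, so Bernstein's inequality carries estimates from real to complex $\beta$. Polynomial inequalities are used in a similar spirit, in the variable $1/n$, in \cite{CGTH}. The conformal map in our approximation is the one behind Barvinok's interpolation method \cite{Bar}.

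Section~\ref{selberg} recalls the Selberg formula. The results are stated in Section~\ref{results} and proved in Section~\ref{proofs}. The appendix contains the computations with the Gamma function.

\section{The Hermite ensemble and the Selberg formula}\label{selberg}

The Hermite potential is $H(x)=x^2/2$. Its equilibrium measure $\mu_H$ is the semicircle law on $[-2,2]$. It satisfies
\begin{equation}\label{sc}
2\int\log|x-y|\,d\mu_H(y)=\frac{x^2}2-1\quad(|x|\le2),\qquad \iint\log|x-y|\,d\mu_H\,d\mu_H=-\frac14 .
\end{equation}
For $N$ particles, set
\[\bar\HH_N(x)=\frac N2\sum_ix_i^2-\sum_{i\neq j}\log|x_i-x_j|-\frac34N^2,\qquad \bar Z_N(b)=\int_{\R^N}e^{-b\bar\HH_N}dx .\]
The Selberg--Mehta formula \cite[Section 2.5]{AGZ} extends by analyticity to $\Re b>0$:
\begin{equation}\label{Sel}
\bar Z_N(b)=e^{3bN^2/4}(2\pi)^{N/2}(Nb)^{((b-1)N-bN^2)/2}\prod_{j=1}^N\frac{\Gamma(1+bj)}{\Gamma(1+b)} .
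\end{equation}
In particular $\bar Z_N$ does not vanish. Write $\ell=\log\Gamma$. Locally uniformly on $\Re b>0$,
\begin{equation}\label{Selasy}
\bar Z_N(b)=N^{bN+R(b)}e^{Nf_H(b)}C_H(b)\big(1+O(1/N)\big),
\end{equation}
where
\[f_H(b)=\log2\pi+b\log b-\frac{1+b}2-\ell(1+b),\qquad R(b)=\frac{3+b+1/b}{12}.\]
The function $C_H$, given in \eqref{CH}, is holomorphic, has no zero, and is positive on $(0,\infty)$.

\section{The log-density for a regular potential}\label{results}

\subsection{Notation and previous results}\label{notation}

The equilibrium measure $\mu_V$ is the probability measure minimizing
$\int Vd\mu-\iint\log|x-y|\,d\mu\, d\mu$. We denote the minimum by $\mathcal E$ and the support of $\mu_V$ by ${\bf S}$. We call $V$ \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(A1)] $V$ is continuous, and $V(x)\ge2(1+\varepsilon)\log(1+|x|)$ for some $\varepsilon>0$ and all large $|x|$.
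\item[(A2)] ${\bf S}$ is a union of disjoint intervals ${\bf S}_h=[\alpha_h^-,\alpha_h^+]$, $0\le h\le q$, and $V$ is analytic near ${\bf S}$. The density $\rho_V$ of $\mu_V$ is the product of $\prod_h|(x-\alpha_h^-)(x-\alpha_h^+)|^{1/2}$ and a function which is analytic near ${\bf S}$ and positive on ${\bf S}$.
\item[(A3)] The effective potential $V(x)-2\int\log|x-y|\,d\mu_V(y)$ attains its minimum $c_V$ exactly on ${\bf S}$.
\end{itemize}
These are the assumptions of \cite[Section 5.1]{DHR}, except that analyticity is required only near ${\bf S}$. By (A1), near any compact subset of $\{\Re b>0\}$, $Z_n$ is finite and holomorphic for $n$ large.

We use three known facts. They hold for regular $V$ and each fixed real $b>0$.
\begin{itemize}
\item[(K1)] The empirical measure $n^{-1}\sum_i\delta_{\lambda_i}$ lies outside a given weak neighbourhood of $\mu_V$ with probability at most $e^{-cn^2}$, for $n$ large \cite[Theorem 2.6.1]{AGZ}.
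\item[(K2)] Some particle lies outside a given neighbourhood of ${\bf S}$ with probability at most $e^{-cn}$, for $n$ large \cite[Section 3.1]{BG24}.
\item[(K3)] $\log Z_n(b)=-bn^2\mathcal E+bn\log n+O(n)$ \cite[Theorems 1.4 and 1.5]{BG24}.
\end{itemize}

Let $m_h=\mu_V({\bf S}_h)$ and $\mathcal S(V)=\int\rho_V\log\rho_V$, so that $\mathcal S(H)=\frac12-\log2\pi$. Put
\[f(b)=f_H(b)+(b-1)\big(\mathcal S(V)-\mathcal S(H)\big),\qquad \gamma(b)=(q+1)R(b)-\frac q2 .\]
For a fixed $b=\beta/2>0$, define
\begin{align*}
\Lambda(z)&=f(b(1+z))-(1+z)f(b),\\
B(z)&=\gamma(b(1+z))-(1+z)\gamma(b)=z\Big(\frac{q-1}4-\frac{(q+1)(2+z)}{12b(1+z)}\Big).
\end{align*}
The constants of \cite{DHR} are
\begin{gather*}
E_\beta^V=-\Lambda'(0),\qquad \sigma_\beta^2=\Lambda''(0)=b-b^2\ell''(1+b),\\
A_\beta=-\Lambda'''(0)=b+b^3\ell'''(1+b).
\end{gather*}
The last two are positive and do not depend on $V$. By \cite[Theorem 5.1]{DHR}, $\LL_n/n$ satisfies the LDP at scale $n$ with rate function $\Lambda^*(x)=\sup_{t>-1}(tx-\Lambda(t))$. This function is finite exactly on $(-\infty,x_+)$, where
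\[x_+=\mathcal S(V)+\ell(1+b)+b-b\log b,\]
and $\Lambda'$ is an increasing bijection from $(-1,\infty)$ onto that interval (see the appendix).

Finally, a sequence $(X_n)$ \emph{converges mod-Gaussian} on a domain, with parameters $t_n\to\infty$ and limiting function $\psi$, if $\E[e^{zX_n}]e^{-t_nz^2/2}\to\psi(z)$ locally uniformly there \cite{FMN}.

\subsection{Limiting results}

In \eqref{qform} we define a constant $D>0$ and a real quadratic form $\mathfrak q(\kappa,y)$, where $y\in\R$ and $\kappa\in\R^{q+1}$ has sum zero. Both depend only on $V$, and $\mathfrak q(\cdot,0)$ is negative definite. For $\Re b>0$, set
\begin{equation}\label{Theta}
\Theta_n(b)=\frac{D\,C_H(b)^{q+1}}{(2\pi)^{q/2}}\prod_{h}m_h^{R(b)-1/2}
\sum_{\kappa}e^{b\,\mathfrak q(\kappa,\,1/b-1)} .
\end{equation}
The sum runs over the $\kappa$ with $\sum_h\kappa_h=0$ and $\kappa_h+nm_h\in\mathbb Z$ for all $h$. It is a theta function, quasi-periodic in $n$. If $q=0$ it has one term and does not depend on $n$.

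\begin{thm}[Complex temperature]\label{main}
Let $V$ be regular.
\begin{enumerate}
\item There is an open set $\Omega\subset\C$ containing $(0,\infty)$ such that, uniformly on compact subsets of $\Omega$,
\begin{equation}\label{expansion}
Z_n(b)=e^{-bn^2\mathcal E+nf(b)}\,n^{bn+\gamma(b)}\,\Theta_n(b)\,(1+o(1)).
\end{equation}
On each such subset, $|\Theta_n|$ is bounded above and away from $0$ uniformly in $n$. Hence $Z_n$ has no zero there for $n$ large.
\item Let $I\subset(0,\infty)$ be compact and $0<u_0<u_1$. There is $c>0$ such that, for $n$ large,
\[|Z_n(a+iu)|\le e^{-cn}Z_n(a)\qquad(a\in I,\ u_0\le|u|\le u_1).\]
\end{enumerate}
\end{thm}

For real $b$, \eqref{expansion} is known \cite{Sh13,BG24}. In the remaining statements $V$ is regular, $\beta>0$ is fixed, and
\[Y_n=\LL_n+nE_\beta^V,\qquad \psi_n(z)=\frac{\Theta_n(b(1+z))}{\Theta_n(b)^{1+z}} .\]

\begin{thm}[Mod-Gaussian convergence]\label{modG}
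Locally uniformly on a complex neighbourhood of $(-1,\infty)$,
\begin{equation}\label{modphi}
\E\big[e^{z\LL_n}\big]=e^{n\Lambda(z)}n^{B(z)}\psi_n(z)(1+o(1)).
\end{equation}
There is $c>0$ such that, for $n$ large and all complex $z$ with $|z|\le cn^{1/3}$,
\begin{equation}\label{modGeq}
\E\big[e^{zn^{-1/3}Y_n}\big]=\exp\Big(\frac{n^{1/3}\sigma_\beta^2z^2}2-\frac{A_\beta z^3}6+O\Big(\frac{|z|^4+|z|\log n}{n^{1/3}}\Big)\Big).
\end{equation}
In particular $n^{-1/3}Y_n$ converges mod-Gaussian on $\C$, with parameters $n^{1/3}\sigma_\beta^2$ and limiting function $e^{-A_\beta z^3/6}$.
\end{thm}

\subsection{Consequences}

\begin{thm}[Precise moderate and large deviations]\label{BR}
Let $(x_n)$ stay in a compact subset of $(-\infty,x_+)$, with $\sqrt n\,|x_n+E_\beta^V|\to\infty$. Define $t_n$ by $\Lambda'(t_n)=x_n$. If $t_n>0$, then
\[\P(\LL_n\ge nx_n)=\frac{n^{B(t_n)}\psi_n(t_n)}{|t_n|\sqrt{2\pi n\Lambda''(t_n)}}\;e^{-n\Lambda^*(x_n)}\,(1+o(1)).\]
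If $t_n<0$, the same formula holds for $\P(\LL_n\le nx_n)$.
\end{thm}

\begin{thm}[Speed of convergence and local limit theorem]\label{BE}
The Kolmogorov distances to the standard Gaussian law satisfy
\begin{align*}
d_{Kol}\Big(\frac{\LL_n-\E\LL_n}{\sigma_\beta\sqrt n},\mathcal N(0,1)\Big)&=\frac{A_\beta+o(1)}{6\sigma_\beta^3\sqrt{2\pi n}},\\
d_{Kol}\Big(\frac{Y_n}{\sigma_\beta\sqrt n},\mathcal N(0,1)\Big)&=\Big|\frac{q-1}4-\frac{q+1}{3\beta}\Big|\frac{\log n}{\sigma_\beta\sqrt{2\pi n}}+O(n^{-1/2}).
\end{align*}
For fixed $v_1<v_2$, uniformly in $y\in\R$,
\[\sigma_\beta\sqrt n\;\P\big(Y_n-y\sigma_\beta\sqrt n\in(v_1,v_2)\big)=(v_2-v_1)\frac{e^{-y^2/2}}{\sqrt{2\pi}}+o(1).\]
\end{thm}

\begin{rmk}\label{larger}
The four theorems also hold for a measurable $V:\R\to(-\infty,+\infty]$ which lies above a regular potential $\tilde V$ and agrees with it near the support. Indeed, the main term in \eqref{goodbad} is the same for both, and the integral over the remaining configurations is smaller in absolute value for $V$ pointwise.

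Taking $\tilde V=\min(V,C+x^2)$ with $C$ large covers the Laguerre potential $\theta x-(\theta-1)\log x$, $\theta>1$, and the Jacobi potential $-\theta_1\log x-\theta_2\log(1-x)$, $\theta_1,\theta_2>0$, both set to $+\infty$ off their domains. The generalized Cauchy potential $(1+d)\log(1+x^2)$, $d>0$, is itself regular.
\end{rmk}

\section{Proofs of the theorems of Section \ref{results}}\label{proofs}

\subsection{Preliminaries}

The letter $a$ always denotes a positive real value of $b$, and $I$ a compact interval of $(0,\infty)$. The number of particles is large, and the constants $c,C>0$ do not depend on it. We first make (K1) and (K2) uniform in the temperature. Let $\P^V_a$ be the law \eqref{model} with $b=a$.

\begin{lemma}\label{unif}
If $\limsup n^{-1}\log\P^V_a(F_n)<0$ for every $a\in I$, then $\sup_{a\in I}\P^V_a(F_n)\le e^{-cn}$.
\end{lemma}

\begin{proof}
The functions $n^{-1}(\log Z_n(a)+an^2\mathcal E-an\log n)$ are convex in $a$ and pointwise bounded by (K3). So they are locally Lipschitz, uniformly in $n$. For $a$ near $a_0$, the Cauchy--Schwarz inequality gives
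\[\P^V_a(F_n)^2\le\P^V_{a_0}(F_n)\frac{Z_n(a_0)Z_n(2a-a_0)}{Z_n(a)^2}\le\P^V_{a_0}(F_n)e^{Cn|a-a_0|}.\]
We conclude by compactness.
\end{proof}

We use the Chebyshev polynomials defined by $T_k(w+w^{-1})=w^k+w^{-k}$ and $kU_{k-1}=T_k'$ for $k\ge1$, with $T_0=1$ and $U_{-1}=0$. The $U_k$, $k\ge0$, are orthonormal for $\mu_H$, and $\int T_kd\mu_H=-\one_{k=2}$ for $k\geq1$. Write $g[x,y]=(g(x)-g(y))/(x-y)$. Then
\begin{equation}\label{cheb}
U_{k-1}[x,y]=\sum_{i+j=k-2}U_i(x)U_j(y),\qquad xU_{k-1}-2U_{k-2}=T_k .
\end{equation}

\subsection{Estimates for the Hermite ensemble}\label{hermite}

In this subsection $\E_a$ refers to the density $e^{-a\bar\HH_N}/\bar Z_N(a)$. Set
\begin{gather*}
\nu=\sum_i\delta_{x_i}-N\mu_H,\qquad X_k=\int T_k\,d\nu,\qquad \D_L=\sum_{k=1}^L\frac{X_k^2}{2k},\\
G=\Big(\int_\R\frac{|\hat\nu(\omega)|^2}{(1+\omega^2)^5}\,d\omega\Big)^{1/2}.
\end{gather*}
Thus $|\int g\,d\nu|\le CG\|g\|_{H^5}$, where $H^5$ is the Sobolev space on $\R$. We shall use Johansson's central limit theorem \cite{Joh}:
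\begin{itemize}
\item[(K4)] For fixed $a$, the $X_k$ converge jointly in law to independent Gaussian variables with means $(1/a-1)\one_{k\text{ even}}$ and variances $k/a$.
\end{itemize}
For smooth $g$ and $F$ whose derivatives grow at most polynomially, integration by parts gives the loop equation
\begin{equation}\label{loop}
\E_a\Big[\Big(N\sum_ix_ig(x_i)-\sum_{i,j}g[x_i,x_j]-\Big(\frac1a-1\Big)\sum_ig'(x_i)\Big)F\Big]=\frac1a\E_a\sum_ig(x_i)\partial_iF .
\end{equation}
The first lemma is classical, see \cite{DE}.

\begin{lemma}\label{poly}
If $P$ is a symmetric polynomial of degree at most $d$, then $\E_aP$ is a polynomial in $1/a$ of degree at most $d/2$.
\end{lemma}

\begin{proof}
Let $p_k=\sum_ix_i^k$, and let $F$ be a product of power sums. Equation \eqref{loop} with $g=x^{k-1}$ expresses $\E_a[p_kF]$ through expectations of symmetric polynomials whose degree is smaller by two. The coefficients are affine in $1/a$. The claim follows by induction.
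\end{proof}

\begin{lemma}\label{conc}
Uniformly in $a\in I$, we have $\E_ae^{cG^2}\le C$, and $\E_a\max_i|x_i|^p\le C^p$ for $1\le p\le N$.
\end{lemma}

\begin{proof}
The density of the ordered particles is a Gaussian density of covariance $(aN)^{-1}\mathrm{Id}$ times a log-concave function. By the contraction theorem \cite{Caf}, it satisfies the Poincar\'e and concentration inequalities of that Gaussian law.

The function $\max_i|x_i|$ is $1$-Lipschitz, and its median is bounded by (K2) and Lemma~\ref{unif}. This gives the second bound. The function $G$ is $C\sqrt N$-Lipschitz, so for the first bound it suffices to show that $\E_aG^2\le C$. The variance of $\hat\nu(\omega)$ is at most $\omega^2/a$, so it is enough to prove
\begin{equation}\label{mean}
|\E_a\hat\nu(\omega)|\le C(1+|\omega|)^4 .
\end{equation}

Let $z=t+i\eta$ with $0<\eta\le1$. Put $s=N^{-1}\sum_i(z-x_i)^{-1}$ and $\bar s=\E_as$. Taking $g(x)=(z-x)^{-1}$ and $F=1$ in \eqref{loop}, we get
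\[\bar s^2-z\bar s+1=e(z):=-\E_a(s-\bar s)^2-\frac{1/a-1}{N^2}\,\E_a\sum_i(z-x_i)^{-2}.\]
By the Poincar\'e inequality, $\E_a|s-\bar s|^2\le CN^{-3}\E_a\sum_i|z-x_i|^{-4}$. Hence $\int|e(t+i\eta)|dt\le C/(N\eta^3)$.

The Stieltjes transform $s_H$ of $\mu_H$ solves $s_H^2-zs_H+1=0$, so $(\bar s-s_H)(\bar s+s_H-z)=e(z)$. Both $\bar s$ and $s_H$ have negative imaginary part, so the second factor has modulus at least $\eta$. Therefore $N\int|\bar s-s_H|dt\le C\eta^{-4}$. The Fourier transform in $t$ of $-\pi^{-1}N\Im(\bar s-s_H)$ is $e^{-\eta|\omega|}\E_a\hat\nu(\omega)$. Choosing $\eta=1/(1+|\omega|)$ proves \eqref{mean}.
\end{proof}

For finitely many $X_k$ we need the exponential moment with the sharp constant.

\begin{lemma}\label{sharp}
Let $L\ge1$ and $0<\theta<1$. There is $\epsilon>0$ such that, uniformly in $a\in I$,
\[\E_a\big[\one_{\{G\le\epsilon N,\ \max_i|x_i|\le3\}}\,e^{\theta a\D_L}\big]\le C .\]
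\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-3,3]$. For $k\le L$, put
\[g_k=\chi U_{k-1},\qquad \tilde T_k(x)=xg_k(x)-2\int g_k[x,y]\,d\mu_H(y),\qquad\tilde X_k=\int\tilde T_k\,d\nu .\]
The function $\tilde T_k$ is smooth, belongs to $H^5$, and equals $T_k$ on $[-3,3]$ by \eqref{cheb}. Since $\int xg_k\,d\mu_H=\iint g_k[x,y]\,d\mu_Hd\mu_H$, equation \eqref{loop} becomes
\begin{equation}\label{stein}
\E_a[\tilde X_kF]=\E_a[\Xi_kF]+\frac1{aN}\E_a\sum_ig_k(x_i)\partial_iF,
\end{equation}
where
\[\Xi_k=\frac1N\iint g_k[x,y]\,d\nu\,d\nu+\frac{1/a-1}N\sum_ig_k'(x_i).\]
Write $g_k[x,y]=\int_0^1g_k'(tx+(1-t)y)dt$ and use Fourier inversion. The double integral is then bounded by
\[C\int|\omega\hat g_k(\omega)|\int_0^1|\hat\nu(t\omega)|^2dt\,d\omega\le CG^2.\]
So $|\Xi_k|\le C(1+G^2/N)$. Moreover, by orthonormality of the $U_k$,
\[\frac1N\sum_ig_k(x_i)\tilde T_l'(x_i)=l\,\one_{k=l}+O(G/N).\]

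Let $Y=a\sum_{k\le L}\tilde X_k^2/(2k)$, so that $Y\le CG^2$. For an integer $p\ge2$, apply \eqref{stein} to $F=\frac a{2k}\tilde X_kY^{p-1}$ and sum over $k$:
\[\E_aY^p\le\Big(p+\frac L2\Big)\E_aY^{p-1}+C\,\E_a\Big[\Big(1+\frac{G^2}N\Big)Y^{p-1/2}+p\frac GNY^{p-1}\Big].\]
By Lemma~\ref{conc}, $\|G\|_{4p}\le C\sqrt p$. If $\|Y\|_p\ge p/e$, H\"older's inequality bounds the last term by $C(p^{-1/2}+\sqrt p/N)\E_aY^p$. Otherwise $\E_aY^p\le(p/e)^p\le p!$.

Fix $\theta'\in(1,1/\theta)$ and put $v_p=\E_aY^p/p!$. We have shown that there are $p_0$ and $\epsilon_1>0$ such that
\[v_p\le\max(1,\theta'v_{p-1})\qquad(p_0\le p\le\epsilon_1N^2).\]
Since $v_p\le C$ for $p\le p_0$, it follows that $v_p\le C\theta'^{\,p}$ for $p\le\epsilon_1N^2$. Choose $\epsilon$ so that $G\le\epsilon N$ implies $2Y\le\epsilon_1N^2$. On this event, Markov's inequality for the Poisson law gives
\[e^{\theta Y}\le2\sum_{p\le\epsilon_1N^2}\frac{(\theta Y)^p}{p!}.\]
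The right side has expectation at most $C\sum_p(\theta\theta')^p<\infty$. Finally, $Y=a\D_L$ when $\max_i|x_i|\le3$.
\end{proof}

\subsection{Reduction to Hermite ensembles}

The change of variables below follows \cite{Sh14}. Lemma~\ref{coer} is a version of Lemma 2 of that paper.

Let $\tau_h:[-2,2]\to{\bf S}_h$ be the increasing map sending $m_h\mu_H$ to the restriction of $\mu_V$. By (A2), the mass between an edge and a nearby point, raised to the power $2/3$, is an analytic local coordinate, for both measures. So $\tau_h$ extends analytically near $[-2,2]$, with $\tau_h'>0$. The kernels
\[\K_{hh}(x,y)=\log\tau_h[x,y],\qquad\K_{hh'}(x,y)=\log|\tau_h(x)-\tau_{h'}(y)|\quad(h\ne h')\]
extend analytically near $[-2,2]^2$.

Choose $\varrho>1$ so that the Chebyshev coefficients of $\K_{hh'}$ and of $\log\tau_h'$ are $O(\varrho^{-2(k+l)})$ and $O(\varrho^{-2k})$. Then choose a compact interval $J\subset[-3,3]$, with $[-2,2]$ in its interior, so small that:
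\begin{itemize}
\item $J$ lies inside the ellipse $\{w+w^{-1}:|w|=\varrho^{1/2}\}$;
\item the $\tau_h$ are analytic diffeomorphisms on $J$, with disjoint images on which $V$ is analytic.
\end{itemize}
By Cauchy's estimates, $\|\chi T_k\|_{H^5}\le C\varrho^k$ for any fixed smooth $\chi$ supported inside this ellipse.

Condition (A3) and \eqref{sc} give
\begin{equation}\label{EL}
V(\tau_h(x))=c_V+m_h\Big(\frac{x^2}2-1\Big)+2\sum_{h'}m_{h'}\int\K_{hh'}(x,y)\,d\mu_H(y)
\end{equation}
on $[-2,2]$, and hence on $J$ by analyticity.

Consider a configuration with $N_h$ particles $\tau_h(x_{h,i})$ in $\tau_h(J)$, where $\sum_hN_h=n$. Let $\nu_h$, $X_{h,k}$ and $G_h$ be the quantities of Section~\ref{hermite} for the $h$-th group. Put
\[\kappa_h=N_h-nm_h,\qquad\xi_h=\nu_h+\kappa_h\mu_H,\qquad M=1+|\kappa|+\sum_hG_h .\]
With the notation $\K[\xi]=\sum_{h,h'}\iint\K_{hh'}\,d\xi_h\,d\xi_{h'}$, define
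\[Q=\K[\xi]+\sum_h\Big(\frac{\kappa_hX_{h,2}}2-\frac{\kappa_h^2}4\Big),\qquad\U=\sum_h\int\log\tau_h'\,d\xi_h .\]
Let $k_0$ be the value of $\K[\cdot]$ at $(m_h\mu_H)_h$. Inserting \eqref{EL} into \eqref{model}, we find
\begin{align*}
\HH_n={}&n^2(c_V+k_0)-\K[\xi]+\sum_{h,i}\log\tau_h'(x_{h,i})\\
&+\sum_h\Big\{nm_h\sum_i\Big(\frac{x_{h,i}^2}2-1\Big)-\sum_{i\ne j}\log|x_{h,i}-x_{h,j}|\Big\}.
\end{align*}
Since $\sum_ix_{h,i}^2=N_h+X_{h,2}$, the term in braces equals
\[\bar\HH_{N_h}-\tfrac14n^2m_h^2-\tfrac12\kappa_hX_{h,2}+\tfrac14\kappa_h^2.\]
Also $\mathcal E=c_V+k_0-\frac14\sum_hm_h^2$ by \eqref{sc}. Finally, $\rho_V(\tau_h)\tau_h'=m_h\rho_H$ gives
\[\sum_{h,i}\log\tau_h'(x_{h,i})=ns_0+\U,\qquad s_0=\sum_hm_h\log m_h+\mathcal S(H)-\mathcal S(V).\]
Including the Jacobian, we obtain for every complex $b$
\begin{equation}\label{change}
e^{-b\HH_n}d\lambda=e^{-bn^2\mathcal E+(1-b)ns_0}\;e^{bQ+(1-b)\U}\prod_he^{-b\bar\HH_{N_h}}\,dx .
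\end{equation}

Expanding in Chebyshev polynomials, we regard $Q=Q(X,\kappa)$ as a quadratic form and $\U=\U(X,\kappa)$ as a linear form. Give weight $k$ to $X_{h,k}$ and weight $0$ to $\kappa_h$. There are $O(j+1)$ monomials of weight $j$, with coefficients $O(\varrho^{-2j})$. When all the $x_{h,i}$ lie in $J$ we have $|X_{h,k}|\le C\varrho^kM$. The parts of weight $j$ then satisfy
\begin{equation}\label{weights}
|Q_j|\le C(j+1)\varrho^{-j}M^2,\qquad|\U_j|\le C\varrho^{-j}M .
\end{equation}
Write $\D(X)=\sum_{h}\sum_{k\ge1}X_{h,k}^2/(2k)$. From now on $\D_L$ is the same sum restricted to $k\le L$.

\begin{lemma}\label{coer}
There is $c_0\in(0,1)$ such that, for all real $X$ with $\D(X)<\infty$ and all real $\kappa$ with sum zero,
\[Q^\circ(X,\kappa):=Q(X,\kappa)+c_0|\kappa|^2\le(1-c_0)\D(X).\]
\end{lemma}

\begin{proof}
By continuity we may assume that $X$ has finitely many non-zero entries. On $[-2,2]$ consider the signed measures
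\[d\xi_h=\sum_{k\ge1}X_{h,k}T_k(x)\frac{dx}{2\pi\sqrt{4-x^2}}+\kappa_h\,d\mu_H ,\]
and let $\xi_*$ be the sum of their images under the $\tau_h$. It has total mass zero. We have $-\log|x-y|=\sum_{k\ge1}T_k(x)T_k(y)/(2k)$ on $[-2,2]^2$, so
\[\mathcal I:=\D-Q=-\iint\log|\lambda-\lambda'|\,d\xi_*\,d\xi_*=\int_0^\infty|\hat\xi_*(\omega)|^2\frac{d\omega}\omega .\]
Hence $|\int g\,d\xi_*|\le C\|g\|_{H^1}\mathcal I^{1/2}$. Take $g=(\chi T_k)\circ\tau_h^{-1}$, where $\chi$ is supported in $J$ and equals $1$ on $[-2,2]$. This gives $|\kappa|\le C\mathcal I^{1/2}$ and $|X_{h,k}|\le C\varrho^k\mathcal I^{1/2}$. As in \eqref{weights}, it follows that $|Q|\le C\mathcal I$. Therefore $\D+|\kappa|^2\le C\mathcal I$, which is the claim.
\end{proof}

Fix $b_0>0$. Choose $I=[b_-,b_+]$, with $b_0$ in its interior, such that $(1-c_0)b_+<b_-$, and put $c_1=c_0b_-/2$. Call $\NN=(N_h)$ \emph{admissible} if $\sum_hN_h=n$ and $N_h\ge nm_h/2$ for all $h$. From now on $\E_a$ and $\P_a$ refer to $q+1$ independent Hermite ensembles of sizes $N_h$. Let
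\[\A=\{x_{h,i}\in J\text{ and }G_h\le\epsilon N_h\text{ for all }h,i\}.\]

\begin{lemma}\label{real}
One can choose $\epsilon,\eta>0$ so that, uniformly in $a\in I$ and in admissible $\NN$,
\[\E_a\big[\one_\A e^{b_+(Q^\circ)_++\eta M^2}\big]+\E_a\big[e^{3\eta M^2}\big]\le Ce^{c_1|\kappa|^2},\qquad\P_a(\A^c)\le e^{-cn}.\]
Here $(Q^\circ)_+$ denotes the positive part of $Q^\circ$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{coer} to $X$ truncated at $k\le L$, and use \eqref{weights}. On $\A$ this gives
\[(Q^\circ)_+\le(1-c_0)\D_L+\eta_LM^2,\]
where $\eta_L\to0$ as $L\to\infty$, independently of $\epsilon$. Choose $p>1$ with $\theta:=p(1-c_0)b_+/b_-<1$, and let $p'$ be its conjugate exponent. The first expectation is at most
\[\E_a\big[\one_\A e^{\theta a\D_L}\big]^{1/p}\;\E_a\big[e^{p'(\eta+b_+\eta_L)M^2}\big]^{1/p'} .\]
For $\eta$ small and $L$ large, Lemma~\ref{conc} bounds the second factor, and also $\E_ae^{3\eta M^2}$, by $Ce^{c_1|\kappa|^2}$. We then take $\epsilon$ from Lemma~\ref{sharp}, which bounds the first factor. The estimate on $\P_a(\A^c)$ follows from (K2) and Lemmas~\ref{unif} and~\ref{conc}.
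\end{proof}

Call $\lambda$ \emph{good} if all its points lie in $\bigcup_h\tau_h(J)$, the vector $\NN$ is admissible, and $x\in\A$. The first condition implies the other two once the empirical measure is close enough to $\mu_V$. This is because $\hat\nu_h/N_h$ is bounded and tends to $0$ pointwise when the empirical measure tends to $\mu_V$. Let $Z_n^{\rm good}$ be the integral over good configurations. By (K1), (K2) and Lemma~\ref{unif},
\begin{equation}\label{goodbad}
Z_n(b)=Z_n^{\rm good}(b)+O\big(e^{-cn}Z_n(\Re b)\big)\qquad(\Re b\in I).
\end{equation}

Put $\mathcal N_n(b)=e^{-bn^2\mathcal E+nf(b)}n^{bn+\gamma(b)}$ and $W=bQ^\circ+(1-b)\U$, and define
\[\mathcal J_\NN(b)=\frac1{\prod_h\bar Z_{N_h}(b)}\int_\A e^{W}\prod_he^{-b\bar\HH_{N_h}}dx .\]
There are $n!/\prod_hN_h!$ ways to assign the particles to the cuts. So \eqref{change}, \eqref{Selasy} and Stirling's formula give
\begin{equation}\label{sum}
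\frac{Z_n^{\rm good}(b)}{\mathcal N_n(b)}=\sum_{\NN\text{ admissible}}w_\NN(b)\,e^{-bc_0|\kappa|^2}\mathcal J_\NN(b),
\end{equation}
where, locally uniformly in $b$ and uniformly in $\NN$,
\[w_\NN(b)=\frac{C_H(b)^{q+1}}{(2\pi)^{q/2}}\prod_h\Big(\frac{N_h}n\Big)^{R(b)-1/2}e^{(b-1)\sum_h(N_h\log(N_h/n)-nm_h\log m_h)}\big(1+O(1/n)\big).\]
In particular $|w_\NN(b)|\le Ce^{C|\kappa|}$. For bounded $\kappa$,
\begin{equation}\label{wlim}
w_\NN(b)=\frac{C_H(b)^{q+1}}{(2\pi)^{q/2}}\prod_hm_h^{R(b)-1/2+(b-1)\kappa_h}+o(1).
\end{equation}

\subsection{From real to complex temperature}

Bernstein's inequality states that a polynomial of degree at most $d$, bounded by $1$ on $[-1,1]$, is bounded by $|v+\sqrt{v^2-1}|^d$ at $v\in\C$. The root is chosen so that the modulus is at least $1$. Rescale $[-1,1]$ to $[1/b_+,1/b_-]$. We get a continuous function $\vartheta\ge1$ on $\{\Re b>0\}$, equal to $1$ on $I$, such that
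\begin{equation}\label{bern}
|\pi(1/b)|\le\vartheta(b)^{\deg\pi}\sup_{a\in I}|\pi(1/a)|
\end{equation}
for every polynomial $\pi$.

Let $\Delta(b)=f(\Re b)-\Re f(b)$. This continuous function is unchanged if $f$ is replaced by $f_H$. It vanishes for real $b$ and is positive otherwise, by \eqref{gap}.

\begin{proposition}\label{key}
Let $u_1>0$. There are $r>1$, an integer $L$ and $\delta_0>0$ with the following property. For each $\delta\in(0,\delta_0]$ there are $c,C>0$ such that
\[|\mathcal J_\NN(b)|\le Ce^{c_1|\kappa|^2}\Big(\sum_{0\le d\le\delta n}r^{-d}\vartheta(b)^{Ld}+e^{n(\Delta(b)-c)}\Big)\]
whenever $\Re b\in I$, $|\Im b|\le u_1$ and $\NN$ is admissible.
\end{proposition}

\begin{proof}
Fix such a $b$. All constants below are uniform in $b$ and $\NN$. Let $W_j$ be the part of $W$ of weight $j$.

\emph{Step 1: approximation on $\A$.} Let $\eta'>0$. For $0<s<1$, consider
\[\phi(w)=\frac{\log(1-sw)}{\log(1-s)},\qquad\text{so that }\phi(0)=0,\ \phi(1)=1 .\]
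If $|w|\le r<1/s$, then $1-sr\le|1-sw|\le2$ and $|\arg(1-sw)|\le\pi/2$. Take $s$ close to $1$, and then $r\in(1,\varrho^{1/2})$ close to $1$. The image of the disc $|w|\le r$ under $\phi$ then lies within distance $\eta'$ of $[0,1]$. Define
\[W(w)=\phi(w)\sum_{j\ge0}w^{\lfloor j/L\rfloor}W_j,\qquad e^{W(w)}=\sum_{d\ge0}P_d\,w^d .\]
The term $W_j$ comes with a power of $w$ larger than $j/L$. So $P_d$ is a polynomial of weight at most $Ld$ in the $X_{h,k}$, and it is defined on all of $\R^n$.

On $\A$, by \eqref{weights}, $W(w)$ is holomorphic near $|w|\le r$ and $W(1)=W$. For $L$ large we also have $|W(w)-\phi(w)W|\le\eta'M^2$ on this disc. Since $|W|\le CM^2$ and $|\U|\le CM$,
\[\Re W(w)\le b_+(Q^\circ)_++CM+C\eta'M^2\le b_+(Q^\circ)_++\eta M^2+C,\]
provided $\eta'$ was chosen small enough. Cauchy's inequality and Lemma~\ref{real} give
\begin{equation}\label{onA}
\E_a\big[\one_\A|P_d|\big]\le Ce^{c_1|\kappa|^2}r^{-d}\qquad(a\in I,\ d\ge0).
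\end{equation}

\emph{Step 2: the polynomials outside $\A$.} Let $x^*=\max(2,\max_{h,i}|x_{h,i}|)$. Cutting off $T_k$ at scale $x^*$ gives $|X_{h,k}|\le(Cx^*)^{2k}M$. Hence $|W_j|\le C(C_1x^*)^{2j}M^2$ on all of $\R^n$, for some $C_1\geq1$. We have $|\phi(w)|\le C|w|$ for $|w|\le1$. So for $|w|\le\epsilon_2(C_1x^*)^{-2L}$, with $\epsilon_2$ a small constant,
\[|W(w)|\le CL\sum_{i\ge0}\epsilon_2^{\,i+1}M^2\le\eta M^2 .\]
Cauchy's inequality on this smaller disc gives $|P_d|\le(C_2x^*)^{2Ld}e^{\eta M^2}$. Now apply H\"older's inequality to the three factors $\one_{\A^c}$, $(C_2x^*)^{2Ld}$ and $e^{\eta M^2}$, using Lemmas~\ref{conc} and~\ref{real}. If $6Ld\le\min_hN_h$, we get
\[\E_a[\one_{\A^c}|P_d|]\le Ce^{-cn}C_3^{\,d}e^{c_1|\kappa|^2}.\]
Thus, for $\delta_0$ small and with a smaller $c$,
\begin{equation}\label{offA}
\E_a\big[\one_{\A^c}|P_d|\big]\le Ce^{-cn}e^{c_1|\kappa|^2}r^{-d}\qquad(a\in I,\ d\le\delta_0n).
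\end{equation}

\emph{Step 3: extrapolation.} Keep $b$, and therefore the coefficients of $P_d$, fixed, and let $a$ vary. By Lemma~\ref{poly} and independence, there is a polynomial $\pi_d$ of degree at most $Ld$ with
\[\int_{\R^n}P_d\prod_he^{-a\bar\HH_{N_h}}dx=\pi_d(1/a)\prod_h\bar Z_{N_h}(a).\]
Both sides are holomorphic in the right half-plane, so the identity also holds with $b$ in place of $a$. By \eqref{onA}, \eqref{offA} and \eqref{bern},
\[|\pi_d(1/b)|\le Ce^{c_1|\kappa|^2}r^{-d}\vartheta(b)^{Ld}\qquad(d\le\delta_0n).\]
On the other hand,
\[\Big|\mathcal J_\NN(b)-\sum_{d\le\delta n}\pi_d(1/b)\Big|\le\prod_h\frac{\bar Z_{N_h}(\Re b)}{|\bar Z_{N_h}(b)|}\;\E_{\Re b}\Big|\one_\A e^W-\sum_{d\le\delta n}P_d\Big| .\]
The product is at most $n^Ce^{n\Delta(b)}$ by \eqref{Selasy}. On $\A$ we have $e^W=\sum_dP_d$. So by \eqref{onA} and \eqref{offA} the expectation is at most $Ce^{c_1|\kappa|^2}(r^{-\delta n}+e^{-cn})$. This proves the proposition.
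\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Boundedness.} Apply Proposition~\ref{key} with $u_1=1$ and $\delta=\delta_0$. On $I$, and on a small disc centered at $b_0$, we have $\vartheta^L\le\sqrt r$ and $\Delta\le c$. There $|\mathcal J_\NN(b)|\le Ce^{c_1|\kappa|^2}$, so the terms of \eqref{sum} are bounded by
\begin{equation}\label{dom}
Ce^{C|\kappa|-c_1|\kappa|^2}.
\end{equation}
Hence $Z_n^{\rm good}/\mathcal N_n$ is bounded there. By \eqref{goodbad}, $Z_n(a)\le C\mathcal N_n(a)$ for $a\in I$. Moreover
\begin{equation}\label{ratio}
\frac{|\mathcal N_n(b)|}{\mathcal N_n(\Re b)}=e^{-n\Delta(b)}n^{\Re\gamma(b)-\gamma(\Re b)}.
\end{equation}
So on a smaller disc the error in \eqref{goodbad} is $o(|\mathcal N_n(b)|)$. The holomorphic functions $Z_n/\mathcal N_n$ are therefore uniformly bounded on a fixed disc centered at $b_0$.

\emph{The limit on the real axis.} Fix $b=a\in I$, and let $\NN$ vary with $n$ so that $\kappa$ converges. Let $\mathcal X$ consist of $q+1$ independent copies of the Gaussian family in (K4). We have $\P_a(\A)\to1$, and $M$ is tight. By (K4) and \eqref{weights}, $\one_\A e^W$ converges in law to $e^{W(\mathcal X,\lim\kappa)}$. For $p>1$ close to $1$ we have $pW\le b_+(Q^\circ)_++\eta M^2+C$ on $\A$. Lemma~\ref{real} thus gives uniform integrability, and the expectations converge.

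To compute the limit, put $y=1/a-1$ and ${\bf e}_{h,k}=\one_{k\text{ even}}$. Then $\mathcal X-y{\bf e}$ is the centered Gaussian family associated with the quadratic form $a\D$, and $aQ+(1-a)\U=a(Q+y\U)$. On the Hilbert space with squared norm $\D$, let $\mathsf Q$ be the symmetric operator representing $Q(\cdot,0)$. It is trace class, because the coefficients of $Q$ decay exponentially, and $\mathsf Q\le1-c_0$ by Lemma~\ref{coer}. Define
\begin{equation}\label{qform}
\begin{split}
D&=\det(\mathrm{Id}-\mathsf Q)^{-1/2},\\
\mathfrak q(\kappa,y)&=\sup_{\D(X)<\infty}\big\{Q(X+y{\bf e},\kappa)+y\,\U(X+y{\bf e},\kappa)-\D(X)\big\}-y\sum_h\kappa_h\log m_h .
\end{split}
\end{equation}
The function in braces is a quadratic form in $(X,\kappa,y)$, strictly concave in $X$. So $\mathfrak q$ is a quadratic form, and $\mathfrak q(\kappa,0)\le-c_0|\kappa|^2$ by Lemma~\ref{coer}. Completing the square in the Gaussian integral gives
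\[\prod_hm_h^{(a-1)\kappa_h}\;\E\, e^{aQ(\mathcal X,\kappa)+(1-a)\U(\mathcal X,\kappa)}=D\,e^{a\mathfrak q(\kappa,y)} .\]
By compactness and \eqref{wlim}, each term of \eqref{sum} differs by $o(1)$ from the corresponding term of \eqref{Theta}, uniformly for bounded $\kappa$. The tails of both sums are uniformly small, by \eqref{dom} and the bound on $\mathfrak q(\kappa,0)$. Hence
\[Z_n(a)/\mathcal N_n(a)-\Theta_n(a)\to0\qquad(a\in I).\]

\emph{Part 1.} The functions $\Theta_n$ are holomorphic and locally bounded on $\Re b>0$, uniformly in $n$. At $b_0$ all the terms of \eqref{Theta} are positive, and at least one has $|\kappa|\le C$. So $\Theta_n(b_0)\ge c$, and by Cauchy's estimates $|\Theta_n|\ge c/2$ on a fixed disc centered at $b_0$. By Vitali's theorem, $Z_n/\mathcal N_n-\Theta_n\to0$ uniformly on a smaller disc. We take for $\Omega$ the union of these discs over $b_0>0$.

\emph{Part 2.} By compactness it is enough to treat the interval $I$ chosen above. Let $b=a+iu$ with $a\in I$ and $u_0\le|u|\le u_1$. On this compact set, $\Delta\ge\Delta_0$ for some $\Delta_0>0$. Choose $\delta$ in Proposition~\ref{key} so small that $\vartheta^{L\delta}\le e^{\Delta_0/2}$ on the same set. Then \eqref{sum} and \eqref{ratio} give
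\[|Z_n^{\rm good}(b)|\le n^C\big(e^{-n\Delta_0/2}+e^{-cn}\big)\mathcal N_n(a).\]
By part 1, $\mathcal N_n(a)\le CZ_n(a)$. Together with \eqref{goodbad}, this ends the proof.\qed

\subsection{Mod-Gaussian convergence: proof of Theorem \ref{modG}}

From now on $b=\beta/2$ is fixed. Formula \eqref{modphi} follows from \eqref{laplace} and \eqref{expansion}, since the terms linear in $b$ cancel.

Let $t>-1$. On a fixed disc centered at $t$, the modulus of $\E[e^{z\LL_n}]e^{-n\Lambda(z)}n^{-B(z)}$ lies between two positive constants. This function is positive at $t$. By the Borel--Carath\'eodory inequality, its logarithm is bounded on a smaller disc. Thus
\begin{equation}\label{cgf}
K_n(z):=\log\E\big[e^{z\LL_n}\big]=n\Lambda(z)+B(z)\log n+e_n(z),
\end{equation}
where $e_n$ is holomorphic and bounded on that disc, uniformly in $n$.

For $t=0$ we have $e_n(0)=B(0)=0$. Hence $B(z)\log n+e_n(z)=O(|z|\log n)$. Moreover
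\[\Lambda(z)=-E_\beta^Vz+\frac{\sigma_\beta^2z^2}2-\frac{A_\beta z^3}6+O(|z|^4).\]
Replacing $z$ by $zn^{-1/3}$ gives \eqref{modGeq}.\qed

\subsection{Proofs of Theorems \ref{BR} and \ref{BE}}

The passage from Theorem~\ref{main} to these statements follows the classical scheme of \cite{BRao,CS}.

Let $t$ range over a compact subset of $(-1,\infty)$. Let $\P^{(t)}$ be the law with density $e^{t\LL_n-K_n(t)}$ with respect to $\P$. Under it, $\LL_n$ has mean $K_n'(t)$ and variance $s_n^2=K_n''(t)$. By \eqref{cgf} and Cauchy's estimates,
\begin{equation}\label{der}
K_n^{(j)}(t)=n\Lambda^{(j)}(t)+B^{(j)}(t)\log n+O(1)
\end{equation}
for each fixed $j$. Let $\varphi_n$ be the characteristic function of $(\LL_n-K_n'(t))/s_n$ under $\P^{(t)}$. For $u_0$ small and $|v|\le u_0s_n$, Taylor's formula in \eqref{cgf} gives
\[\Big|\varphi_n(v)-e^{-v^2/2}\Big(1+\frac{K_n'''(t)}{6s_n^3}(iv)^3\Big)\Big|\le\frac Cn(v^4+v^6)e^{-v^2/4}.\]
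For any fixed $u_1$, part 2 of Theorem~\ref{main} gives $|\varphi_n(v)|\le e^{-cn}$ when $u_0s_n\le|v|\le u_1s_n$.

Apply the smoothing inequality \cite[XVI.3]{Fel} with cutoff $u_1s_n$, and let $u_1\to\infty$ after $n\to\infty$. With $\Phi$ the standard normal distribution function, we obtain, uniformly in $t$ and $y$,
\begin{equation}\label{edge}
\P^{(t)}\Big(\frac{\LL_n-K_n'(t)}{s_n}\le y\Big)=\Phi(y)+\frac{K_n'''(t)}{6s_n^3}(1-y^2)\Phi'(y)+o(n^{-1/2}).
\end{equation}
Consequently, uniformly in $t$, $x\in\R$ and $v\ge0$,
\begin{equation}\label{local}
\P^{(t)}(x\le\LL_n\le x+v)=\Phi\Big(\frac{x+v-K_n'(t)}{s_n}\Big)-\Phi\Big(\frac{x-K_n'(t)}{s_n}\Big)+O\Big(\frac vn\Big)+o(n^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{BR}]
The numbers $t_n$ stay in a compact subset of $(-1,\infty)$, and $\sqrt n|t_n|\to\infty$. Suppose $t=t_n>0$. Then
\[\P(\LL_n\ge nx_n)=e^{K_n(t)-ntx_n}\int_0^\infty e^{-v}\,\P^{(t)}\big(0\le\LL_n-nx_n\le v/t\big)\,dv .\]
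By \eqref{der}, $nx_n-K_n'(t)=O(\log n)=o(s_n)$. So \eqref{local} shows that $ts_n\P^{(t)}(0\le\LL_n-nx_n\le v/t)$ tends to $v/\sqrt{2\pi}$ and is at most $C(1+v)$. By dominated convergence the integral is equivalent to $1/(ts_n\sqrt{2\pi})$. We conclude with \eqref{modphi}, $s_n^2\sim n\Lambda''(t)$ and $\Lambda^*(x_n)=tx_n-\Lambda(t)$. The case $t_n<0$ is the same, with the interval $[-v/|t|,0]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{BE}]
Take $t=0$. By \eqref{der},
\[s_n=\sigma_\beta\sqrt n\,\big(1+O(n^{-1}\log n)\big),\qquad K_n'''(0)\sim-nA_\beta,\qquad\E Y_n=B'(0)\log n+O(1),\]
where $B'(0)=\frac{q-1}4-\frac{q+1}{3\beta}$. The first formula follows from \eqref{edge}, because $\sup_y|(1-y^2)\Phi'(y)|=1/\sqrt{2\pi}$. The second follows because $\sup_y|\Phi(y+\delta)-\Phi(y)|=|\delta|/\sqrt{2\pi}+O(|\delta|^3)$. The local limit theorem follows from \eqref{local}, which also shows that single points have probability $o(n^{-1/2})$.
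\end{proof}

\section{Appendix: Computations with the Gamma function}

For $\Re z>0$, Stirling's formula reads
\[\ell(1+z)=\Big(z+\frac12\Big)\log z-z+\frac12\log2\pi+\frac1{12z}+{\rm r}(z),\]
with ${\rm r}(z)=O(|z|^{-3})$ as $|z|\to\infty$. We sum it over $z=bj$, $1\le j\le N$, using
\[\sum_{j=1}^Nj\log j=\Big(\frac{N^2}2+\frac N2+\frac1{12}\Big)\log N-\frac{N^2}4+\frac1{12}-\zeta'(-1)+O(N^{-2}).\]
Inserting the result in \eqref{Sel} gives \eqref{Selasy}, with
\begin{equation}\label{CH}
\log C_H(b)=b\Big(\frac1{12}-\zeta'(-1)\Big)+\frac14\log2\pi+\frac{\gamma_E}{12b}+\sum_{j\ge1}{\rm r}(bj),
\end{equation}
where $\gamma_E$ is Euler's constant.

Next, the integral formula for $\ell''$ gives
\[f''(b)=\frac1b-\ell''(1+b)=\int_0^\infty e^{-bs}\Big(1-\frac s{e^s-1}\Big)ds .\]
The last factor is positive. So $f''>0$ and $f'''<0$ on $(0,\infty)$, which gives $\Lambda''>0$ and $A_\beta>0$. Integrating twice in the imaginary direction, we get for $u\ne0$
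\begin{equation}\label{gap}
f(a)-\Re f(a+iu)=\int_0^\infty\frac{1-\cos us}{s^2}\,e^{-as}\Big(1-\frac s{e^s-1}\Big)ds>0 .
\end{equation}

Finally, $f'(a)=\log(2\pi a)-\ell'(1+a)+\mathcal S(V)$ increases from $-\infty$ to $\log2\pi+\mathcal S(V)$. So $\Lambda'(t)=bf'(b(1+t))-f(b)$ increases from $-\infty$ to $x_+$. By Stirling's formula, $tx_+-\Lambda(t)=\frac12\log t+O(1)$ as $t\to\infty$. Hence $\Lambda^*(x)=\infty$ for $x\ge x_+$.

\end{document}
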